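# Minimax Optimality of Neighborhood Smoothing in Directed Block Models with Pairwise Independent Rows

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantees of Aalipur and Qin for neighborhood smoothing in directed stochastic block models use the law of the adjacency matrix only through its pairs of rows. We determine how far they can be improved on that hypothesis. Let $\gamma$ be the sparsity factor and $h=\sqrt{\log n/n}$. The minimax mean squared error, row-wise or over the whole matrix, has order $\gamma\min(\gamma,h)$. We also find the minimax separation for exact recovery. The bounds match up to constants when the smallest community proportion or the permitted failure probability is polynomially small, and up to $(\log n)^{3/2}$ otherwise. In particular, the fourth-root rate of neighborhood smoothing is optimal in dense networks, including its logarithm, while singular value truncation can lose a polynomial factor at every rank. The lower bounds come from an example. An ordinary block model, far above the spectral detection threshold, lies within $o(1)$ in total variation of a random digraph in which every two rows have exactly the Erdős–Rényi law.

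*Key words and phrases:* directed networks; exact recovery; limited independence; minimax lower bound; neighborhood smoothing; stochastic block model

## 1. Introduction

In a directed stochastic block model (Holland et al., 1983), vertices in one community share an outgoing profile, that is, a row of the edge-probability matrix $\mathbf P$. Neighborhood smoothing (Zhang et al., 2017) estimates each profile by averaging similar rows of the adjacency matrix $\mathbf A$. Aalipur and Qin (2026) analyze this estimator $\widetilde{\mathbf P}$ for an asymmetric block matrix $\mathbf B$, a sparsity factor $\gamma$, and a growing number of communities. With $h=\sqrt{\log n/n}$, they prove that

$$
n^{-1}\|\widetilde{\mathbf P}-\mathbf P\|_{2\to\infty}^2\lesssim h
\tag{1.1}
$$

with high probability. They deduce that $K$-means on the estimated rows recovers every label when

$$
\gamma\rho_{\min}d^*_{\mathbf B}\gtrsim h^{1/2}.
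\tag{1.2}
$$

Here $\rho_{\min}$ is the smallest community proportion and $d^*_{\mathbf B}$ is the smallest distance between rows of $\mathbf B$.

These guarantees are much weaker than the classical ones, but their proofs also need much less. Each concentration step for the edges involves two rows and is followed by a union bound. Both results therefore hold under arbitrary dependence among three or more senders. We ask whether the fourth-root rate is a defect of the method or the price of this robustness.

Two lines of work are closest. The first assumes independent edges. Zhang et al. (2017) give a row-wise lower bound of order $(n\log n)^{-1/2}$ for piecewise Lipschitz graphons with short pieces, which is a factor $\log n$ below (1.1). For dense models with $K$ blocks, the minimax mean squared error is $K^2/n^2+\log K/n$ (Gao et al., 2015), and singular value thresholding attains $K/n$ (Xu, 2018). For fixed $K$, exact recovery is possible at logarithmic degree (Abbe and Sandon, 2015). Recent upper bounds include entrywise results for leave-one-out smoothing (Aalipur and Kilby, 2026) and spectral exact recovery in co-block models (Qing, 2026). A fourth-root barrier also occurs for Gaussian mixtures with many components, but it is computational (Even et al., 2024).

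The second line concerns limited independence. Alon and Nussboim (2008) study graphs with $k$-wise independent edges and show that a union of two cliques can have pairwise independent edges. Two rows of that graph are essentially equal or complementary. Our constraint instead fixes the joint law of all $2(n-1)$ edges in any two rows. Alon et al. (2003), Rubinfeld and Xie (2013), and O'Donnell and Zhao (2018) make nearly $k$-wise independent laws exactly so by mixing in a correcting law. We borrow this plan and the duality argument of the last paper. The difficulty here is to construct a correcting law strong enough to conceal communities at the scale (1.1).

To our knowledge, no earlier lower bound matches (1.1) up to constants. Our contributions are the following.

(i) We show that a block model with independent edges can be imitated by a digraph with one community and pairwise independent rows.

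(ii) We deduce lower bounds for estimation and recovery. They hold for all estimators, even when the model parameters are known.

(iii) We give matching upper bounds by tracking the sparsity in the existing analysis. The bound (1.1) can be improved by the factor $\gamma$, and the condition (1.2) by the factor $\sqrt{\gamma\rho_{\min}}$.

(iv) We show that truncated singular value decomposition is polynomially suboptimal in this model, even with an oracle choice of rank.

The lower bounds concern pairwise independent rows. They do not hold in general for fully independent edges, where the faster rates cited above are available.

Section 2 defines the model, and Section 3 describes the procedures and the example. Section 4 states the results, and Section 5 lists open questions. All proofs are in the Supplementary Material.

## 2. Framework

Let $Z_1,\ldots,Z_n$ be independent labels with distribution $\boldsymbol\rho$ on a set of size $K$. For $\mathbf B\in[0,1]^{K\times K}$ and $0<\gamma\le1$, put $P_{ij}=\gamma B_{Z_iZ_j}$ for all $i,j\in[n]$. In the *independent model*, $A_{ii}=0$ and the other entries are, given $\mathbf Z$, independent $\mathrm{Bernoulli}(P_{ij})$ variables. All parameters may depend on $n$.

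**Definition.** A *pairwise model* with parameters $(K,\boldsymbol\rho,\mathbf B,\gamma)$ is any law of $(\mathbf Z,\mathbf A)$ such that, for all $i\ne j$, the triple $(\mathbf Z,\mathbf A_{i\cdot},\mathbf A_{j\cdot})$ has exactly the same law as in the independent model.

Let $\mathcal M(\rho,\gamma)$ be the class of pairwise models with sparsity factor $\gamma$ and $\rho_{\min}\ge\rho$. We use the losses

$$
\mathcal L_F=n^{-2}\|\widehat{\mathbf P}-\mathbf P\|_F^2,
\qquad
\mathcal L_{\rm row}=n^{-1}\max_i\|\widehat{\mathbf P}_{i\cdot}-\mathbf P_{i\cdot}\|_2^2,
$$

which satisfy $\mathcal L_F\le\mathcal L_{\rm row}$. The accuracy of a label estimator is the fraction of correct labels, maximized over permutations of the label set. Exact recovery means accuracy one.

For $K\ge2$, define

$$
d^*_{\mathbf B}=\min_{a\ne a'}\|\mathbf B_{a\cdot}-\mathbf B_{a'\cdot}\|_2,
\qquad
S=\gamma\rho_{\min}(d^*_{\mathbf B})^2 .
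$$

Since $(d^*_{\mathbf B})^2\le K\le1/\rho_{\min}$, we always have $S\le\gamma$. Condition (1.2) reads $\gamma\rho_{\min}S\gtrsim h$.

## 3. Methodology

### 3.1 Estimation and clustering

The dissimilarity of Zhang et al. (2017) is

$$
d(i,j)=\max_{k\ne i,j}n^{-1}\big|\langle\mathbf A_{i\cdot}-\mathbf A_{j\cdot},\mathbf A_{k\cdot}\rangle\big|.
$$

Let $N_i$ consist of the $\lceil h(n-1)\rceil$ vertices $j\ne i$ with the smallest $d(i,j)$, together with all ties. Row $i$ of $\widetilde{\mathbf P}$ is the average of the rows $\mathbf A_{j\cdot}$ with $j\in N_i$. To recover labels, we apply single linkage to $d$ and stop at $K$ clusters.

### 3.2 A cyclic block model

Let $L\le n$ be a power of two and $\mathbf H$ an $L\times L$ Hadamard matrix. Take $6L$ equally likely labels $(g,e,\sigma)\in\mathbb Z_3\times[L]\times\{\pm1\}$. For $0<\vartheta\le1$, set

$$
B_{(g,e,\sigma),(g',e',\sigma')}
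=\tfrac14\big(1+\epsilon\sigma\sigma'H_{ee'}\mathbf 1\{g'=g+1\}\big),
\qquad
\epsilon^2=\vartheta\min(1,h/\gamma).
\tag{3.1}
$$

Let $\mathbb S_n$ be the law of $\mathbf A$ in the independent model with these parameters.

After averaging over labels, two rows drawn from $\mathbb S_n$ resemble Erdős–Rényi rows whose inner product is slightly overdispersed. We cancel this effect by drawing, on a rare event, a matrix whose inner products are underdispersed. Formally, underdispersion corresponds to an imaginary correlation between rows. The main step of the proof realizes an imaginary Gaussian correlation by a genuine probability law, simultaneously for almost all pairs in a block of order $n/\log n$ rows.

## 4. Theoretical Properties

We first give the upper bounds, then the example, and then its consequences.

**Theorem 1 (Upper bounds).** Fix $a>0$. There is a constant $C$ such that the following holds for large $n$, $\rho\ge4h$, and $\gamma\ge h$. In every model in $\mathcal M(\rho,\gamma)$, with probability at least $1-n^{-a}$,

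1. neighborhood smoothing has $\mathcal L_{\rm row}\le C\gamma h$;
2. if $S\ge Ch$, single linkage recovers the labels exactly.

**Theorem 2 (Imitation).** Fix $b\ge1$. There are constants $c,C>0$ such that the following holds for large $n$ and all $0<\gamma\le1$. Suppose that $0<\alpha<1$ and

$$
0<\vartheta\le c,
\qquad
\frac{\alpha}{1-\alpha}\,\vartheta^2n^{C\vartheta}\log^3n\le cL.
\tag{4.1}
$$

Then there is a law $\mathbb W_n$ on adjacency matrices under which any two rows have independent $\mathrm{Bernoulli}(\gamma/4)$ off-diagonal entries, and

$$
\mathbb W_n(\mathcal E)\ge\alpha\,\mathbb S_n(\mathcal E)-n^{-b}
\quad\text{for every event }\mathcal E .
\tag{4.2}
$$

In particular, $d_{\rm TV}(\mathbb W_n,\mathbb S_n)\le1-\alpha+n^{-b}$.

For example, take $\gamma=1$, $L=1$, and $\epsilon=n^{-1/4}/\log n$. Then (4.1) permits $\alpha\to1$. The six communities produce singular values of order $n^{3/4}/\log n$, far above the noise level $\sqrt n$. Nevertheless, no test that is valid for all one-community pairwise models has nontrivial asymptotic power against this independent model. If $L\ge n^\beta$ for a fixed $\beta>0$, the same is true with $\vartheta$ a small constant.

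**Theorem 3 (Lower bounds).** Under the conditions of Theorem 2, there is a pairwise model with

$$
K=6L+1,\qquad \rho_{\min}=\frac1{12L},\qquad S=\frac{\vartheta\min(\gamma,h)}{96},
$$

that has the following property. For any estimators of $\mathbf P$ and of the labels, which may depend on the model, each of the events

$$
\Big\{\mathcal L_F\ge\frac{\vartheta\gamma\min(\gamma,h)}{448}\Big\},
\qquad
\Big\{\text{accuracy}\le\frac23\Big\}
$$

has probability at least $\alpha/2-O(n^{-b})$.

**Corollary 1 (Minimax rates).** Let $4h\le\rho\le1/12$ and $0<\gamma\le1$. Suppose that either

- (a) $\delta\in(0,1/2)$ is fixed and $\rho\le n^{-\beta}$ for a fixed $\beta>0$; or
- (b) $\delta=n^{-a}$ for a fixed $a>0$.

Then, for large $n$ and for $\mathcal L=\mathcal L_F$ or $\mathcal L_{\rm row}$,

$$
\inf\Big\{t:\ \inf_{\widehat{\mathbf P}}\sup_{\mathcal M(\rho,\gamma)}\mathbb P(\mathcal L>t)\le\delta\Big\}\asymp\gamma\min(\gamma,h).
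$$

Exact recovery with probability at least $1-\delta$ is possible in every model of the class with $S\ge Ch$. It is impossible in some model of the class with $S\ge c\min(\gamma,h)$. The constants depend only on $(\delta,\beta)$ or on $a$.

For fixed $\delta\in(0,1/2)$ and any $\rho\in[4h,1/12]$, the same statements hold with the lower bounds multiplied by $(\log n)^{-3/2}$.

The last result shows that optimality in this class distinguishes smoothing from its usual competitor. Let $\widehat{\mathbf P}_k$ be the rank-$k$ truncated singular value decomposition of $\mathbf A$.

**Theorem 4 (Spectral truncation).** Let $\gamma=1$ and $4h\le\rho=o(1)$. There is a four-community model in $\mathcal M(\rho,1)$ in which, with probability tending to one,

$$
\min_{1\le k\le n}\mathcal L_{\rm row}(\widehat{\mathbf P}_k)\ge\frac{c}{\sqrt{n\rho}\,\log^2n},
$$

where $c>0$ is an absolute constant.

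At $\rho=4h$, spectral truncation thus has loss at least $n^{-1/4-o(1)}$, while smoothing has loss at most $n^{-1/2+o(1)}$.

### 4.1 Comparison with earlier guarantees

Aalipur and Qin allow $\rho_{\min}$ to be of order $h$, so their parameter range falls under case (a). At $\gamma=1$, their row-wise bound and its Frobenius corollary are both minimax over pairwise models. For $\gamma\ge h$, the only possible improvement is the factor $\gamma$, and their estimator already achieves it. For $\gamma<h$, no estimator improves on the zero matrix by more than a constant factor in the worst case.

Their recovery condition $\gamma\rho_{\min}S\gtrsim h$ can be weakened to $S\gtrsim h$ and no further. At a small constant multiple of this level, even accuracy above $2/3$ cannot be guaranteed.

For fixed $\mathbf B$ and $\boldsymbol\rho$, the sufficient expected degree falls from $n^{3/4}(\log n)^{1/4}$ to $\sqrt{n\log n}$. This order is necessary for failure probability $n^{-a}$: when $L=1$, $\gamma\le h$, and $\vartheta$ is constant, the block matrix in Theorem 3 is a fixed $7\times7$ matrix. Thus no argument that uses only two-row laws can reach the classical logarithmic degree at this confidence level.

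## 5. Conclusions

Under the hypothesis that its analysis uses, neighborhood smoothing is minimax optimal for $\gamma\ge h$ in the regimes of Corollary 1. A better uniform guarantee, for any estimator, must use the joint law of at least three rows. We have not settled the following questions:

(i) the exact logarithmic factor when the failure probability and the community proportions are both fixed;

(ii) whether $K$-means on smoothed rows, like single linkage, succeeds whenever $S\gtrsim h$;

(iii) the minimax rates when every $k\ge3$ rows are independent.

# Supplementary Material

## 6. Proofs

### 6.1 Proof of Theorem 1 (Upper Bounds)

The argument is that of Zhang et al. (2017) and Aalipur and Qin (2026), with the variances retained.

Put $\mathbf E=\mathbf A-\mathbf P$ and $t=C_0\gamma h$. Condition on $\mathbf Z$ and fix $i\ne j$. The variables $A_{ik}A_{jk}$, $k\notin\{i,j\}$, are independent, bounded by one, and have variance at most $\gamma^2$. The same is true of the centered variables $E_{ik}E_{jk}$. The two omitted coordinates contribute at most $2$. Since $n\gamma^2\ge\log n$, Bernstein's inequality and a union bound show that, for $C_0=C_0(a)$ large,

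$$
|\langle\mathbf A_{i\cdot},\mathbf A_{j\cdot}\rangle-\langle\mathbf P_{i\cdot},\mathbf P_{j\cdot}\rangle|\le nt,
\qquad
|\langle\mathbf E_{i\cdot},\mathbf E_{j\cdot}\rangle|\le nt
\qquad(i\ne j)
$$

with probability at least $1-n^{-a}/2$. By Chernoff's bound, outside an event of probability $ne^{-n\gamma/3}+\rho^{-1}e^{-n\rho/8}$, all out-degrees are at most $2n\gamma$ and all communities have size at least $n\rho_{\min}/2\ge2nh$. We work on these events. In particular, $\|\mathbf E_{i\cdot}\|_2^2\le3n\gamma$.

If $Z_i=Z_j$, then $d(i,j)\le2t$. For any $i\ne j$, choose $k,k'\notin\{i,j\}$ with $Z_k=Z_i$ and $Z_{k'}=Z_j$. Then

$$
n^{-1}\|\mathbf P_{i\cdot}-\mathbf P_{j\cdot}\|_2^2
=n^{-1}\langle\mathbf P_{i\cdot}-\mathbf P_{j\cdot},\mathbf P_{k\cdot}-\mathbf P_{k'\cdot}\rangle
\le2d(i,j)+4t.
\tag{6.1}
$$

Each vertex has at least $\lceil h(n-1)\rceil$ others in its community. Hence $d(i,j)\le2t$ for all $j\in N_i$, and (6.1) is then at most $8t$. Splitting the error into bias and noise gives

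$$
n^{-1}\|\widetilde{\mathbf P}_{i\cdot}-\mathbf P_{i\cdot}\|_2^2
\le16t+2\Big(\frac{3\gamma}{|N_i|}+t\Big)\le C\gamma h .
$$

If $Z_i\ne Z_j$, the left side of (6.1) is at least $\gamma S/2$. When $S>16C_0h$, this forces $d(i,j)>2t$. Every within-community dissimilarity is then smaller than every between-community dissimilarity, so single linkage is exact. ∎

### 6.2 Proof of Theorem 2 (Imitation)

#### 6.2.1 Auxiliary lemmas

For $0<p\le1/4$ and $t\in\mathbb C$, let $\mu_t$ be the complex measure on $\{0,1\}^2$ with two $\mathrm{Bernoulli}(p)$ marginals and $\mu_t(1,1)=p^2(1+t)$. For pairs of rows of length $M$, put

$$
Q_t=\mu_t^{\otimes M},\qquad \overline Q_t=(Q_t+Q_{-t})/2 .
$$

Each atom of $Q_t$ is a polynomial in $t$. Write $\|\cdot\|_1$ for the sum of the absolute values of the atoms. By Cauchy–Schwarz,

$$
\|\mu_t\|_1^2\le\sum\frac{|\mu_t|^2}{\mu_0}=1+\frac{p^2|t|^2}{(1-p)^2},
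\qquad\text{so}\qquad
\|Q_t\|_1\le e^{Mp^2|t|^2}.
\tag{6.2}
$$

The first lemma uses the recursion for matching polynomials (Heilmann and Lieb, 1972).

**Lemma 1 (Positivity).** Let $\xi\sim N(0,\tau^2)$, and let $\sigma_j\in\{\pm1\}$ for $j$ in a finite set $I$. Then $\psi(I)=\mathbb E\prod_{j\in I}(1+\mathrm i\xi\sigma_j)$ is real, and it is positive if $\tau^2|I|\le1/4$.

*Proof.* We have $\psi(\emptyset)=1$. For $j\in I$, Gaussian integration by parts gives

$$
\psi(I)=\psi(I\setminus\{j\})-\tau^2\sum_{j'\in I\setminus\{j\}}\sigma_j\sigma_{j'}\,\psi(I\setminus\{j,j'\}).
$$

Thus $\psi$ is real. We show by induction on $|I|$ that $\psi(I)\ge\frac12\psi(I\setminus\{j\})>0$ when $\tau^2|I|\le1/4$. The induction hypothesis gives $0<\psi(I\setminus\{j,j'\})\le2\psi(I\setminus\{j\})$. Hence $\psi(I)\ge(1-2\tau^2|I|)\psi(I\setminus\{j\})$, as required. ∎

**Lemma 2 (Cancellation).** Fix $b\ge1$. There are $c,C>0$ such that the following holds for large $n$. Let $N,M\in[n/4,n]$, $p=\gamma/4$, $0\le\vartheta\le c$, and $r=\vartheta\min(1,h/\gamma)$. Suppose that $w\ge0$ and

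$$
w\,\vartheta^2n^{C\vartheta}\log^3n\le c .
\tag{6.3}
$$

Then there is a random $N\times M$ binary matrix in which the law of any two rows is within $n^{-b}$, in $\|\cdot\|_1$, of $Q_0-w(\overline Q_r-Q_0)$.

*Proof.* Below, $C'$ denotes constants that depend only on $b$.

*Step 1: Reduction to one block.* Put $\ell=(b+1)\log n$. Let $T$ be the power of two with $M/(2\ell)<T\le M/\ell$. Let $q=2^k$ be the largest power of two not exceeding $\min(2/\gamma,\sqrt T/4)$. Then

$$
q\ge2,\qquad \frac1{2q}\ge\frac\gamma4,\qquad \frac1q\le C'\max(\gamma,h).
$$

Deleting ones independently lowers $p$, leaves the parameter $t$ unchanged, and does not increase $\|\cdot\|_1$ distances. We may therefore take $p=1/(2q)$, keeping the same $r$.

Let $\mathbb F$ be the field with $T/(4q)$ elements. We shall build a block with $M$ columns and $T/4$ rows, indexed by $(u,v)\in\mathbb F\times\mathbb F_2^k$. Call two rows *parallel* if they have the same $u$.

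Given such a block, stack $\lfloor4N/T\rfloor$ independent copies, fill the remaining rows with independent $\mathrm{Bernoulli}(p)$ entries, and permute all rows uniformly. A given pair comes from nonparallel rows of one copy with probability

$$
\omega\ge\frac{(N/2)(T/8)}{N^2}\ge\frac1{128\ell}.
$$

Put $w'=w/\omega$. It suffices that, up to an error $O(e^{-\ell})$, parallel rows have law $Q_0$ and nonparallel rows have law

$$
Q_0-w'(\overline Q_r-Q_0).
\tag{6.4}
$$

Indeed, single rows then have the correct law up to the same error, which handles pairs that do not lie in one copy.

*Step 2: The columns.* Since $|\mathbb F|\ge4q$, there is an $\mathbb F_2$-linear surjection $\mathrm{pr}:\mathbb F\to\mathbb F_2^{k+2}$. On the set $\mathcal X=\mathbb F\times\mathbb F_2^{k+2}$, which has $T$ elements, define

$$
\Lambda_u(x_1,x_2)=\mathrm{pr}(ux_1)+x_2 .
$$

This is a standard universal hash family (Carter and Wegman, 1979). If $x$ is uniform and $u\ne u'$, then $\Lambda_u(x)$ and $\Lambda_{u'}(x)$ are independent and uniform. To see this, note that their difference is uniform and depends only on $x_1$, while $\Lambda_u(x)$ is uniform given $x_1$. Write $\Lambda_u=(\lambda_u,\chi_u^+,\chi_u^-)\in\mathbb F_2^k\times\mathbb F_2\times\mathbb F_2$.

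Set

$$
\tau^2=\frac1{24\ell},\qquad s^2=\frac{q^2\tau^2}{2T},\qquad y_0=10\sqrt\ell,\qquad \kappa=\frac{1-1/q}2 .
$$

Then $sy_0\le1$, $Mp^2s^2\le1/96$, and $1/4\le\kappa\le1/2$.

Let $\nu$ be a symmetric law on $[-y_0,y_0]$, to be chosen in Step 5. Draw $Y\sim\nu$ and an independent uniform sign $z_{u,v}$ for each row. Given these, generate the columns independently. A column is of kind I, II, or III with probability $1/q$, $\kappa$, or $\kappa$.

- **Kind I.** Draw independent $\mathrm{Bernoulli}(1/q)$ variables $\beta_u$. The entry in row $(u,v)$ is $\beta_u$ times an independent fair bit.
- **Kind II.** Draw a uniform type $x\in\mathcal X$, sign $\sigma$, and bit $\zeta$. The entry is $\mathbf 1\{\lambda_u(x)=v,\ \chi_u^\sigma(x)=\zeta\}$.
- **Kind III.** Draw a uniform $x\in\mathcal X$ and sign $\sigma$. The entry is $\mathbf 1\{\lambda_u(x)=v\}$ times an independent Bernoulli variable with mean $(1+\sigma z_{u,v}\sqrt{s|Y|})/2$.

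Finally, reweight this law by

$$
D=\mathbb E_\xi\prod_{j\text{ of kind II}}(1+\mathrm i\xi_{x_j}\sigma_j),
$$

where $x_j,\sigma_j$ are the type and sign of column $j$, and the $\xi_x$, $x\in\mathcal X$, are independent $N(0,\tau^2)$ variables. By Lemma 1, $D$ is real, so the result is a signed measure.

*Step 3: The law of two rows.* Fix $\xi$, $Y$, and $z$. The weight then factors over columns. Each kind of column has total mass one and gives each entry the marginal $\mathrm{Bernoulli}(p)$. It remains to compute the mass of $(1,1)$.

For parallel rows, this mass is $1/(4q)$ in kind I and zero in the other kinds. The total is $p^2$, so the two rows have law $Q_0$.

Now take rows $(u,v)$ and $(u',v')$ with $u\ne u'$. Kind I gives $p^2$. Kind III gives $p^2(1+sY')$, where $Y'=|Y|z_{u,v}z_{u',v'}$ has law $\nu$. Kind II gives

$$
p^2+\frac{\mathrm i}{4T}\sum_{x}c_x\xi_x,
$$

where

$$
c_x=\mathbf 1\{\lambda_u(x)=v,\lambda_{u'}(x)=v'\}
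\big(\mathbf 1\{\chi_u^+(x)=\chi_{u'}^+(x)\}-\mathbf 1\{\chi_u^-(x)=\chi_{u'}^-(x)\}\big).
$$

The hash property gives $\sum_xc_x^2=T/(2q^2)$. The kind II mass is therefore $p^2(1+\mathrm isG)$, where $G$ is standard normal under the law of $\xi$. Averaging over $\xi$, $Y$, and $z$, the two rows have law

$$
\int\Phi(y)\,\nu(dy),
\qquad
\Phi(y)=\mathbb E_G\,Q_{\kappa s(y+\mathrm iG)} .
\tag{6.5}
$$

*Step 4: The weight is nearly a probability density.* Let $n_x$ count the kind II columns of type $x$. It is binomial with mean at most $\ell$. Given all kinds and types, $D=\prod_x\psi_x$, where the $\psi_x$ are independent, have mean one, and have the form in Lemma 1. If $n_x\le6\ell$, then $\psi_x>0$. In all cases, $|\psi_x|\le\mathbb E_\xi(1+\xi_x^2)^{n_x/2}$. The conditional mean of $|\psi_x|$ is thus at most $1+g(n_x)$, where

$$
g(j)=2^{j-6\ell}\,\mathbb E(1+\xi_x^2)^{j/2}
$$

is increasing. The binomial generating function and the inequality $2\sqrt{1+\xi^2}-1\le1+\xi^2$ give

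$$
\mathbb Eg(n_x)\le2^{-6\ell}\,\mathbb Ee^{\ell(1+\xi_x^2)}\le2e^{-3\ell}.
$$

For multinomial counts, the mean of a product of nonnegative increasing functions of distinct counts is at most the product of their means (Joag-Dev and Proschan, 1983). Hence

$$
\mathbb ED=1,\qquad \mathbb E|D|\le(1+2e^{-3\ell})^T\le1+e^{-\ell}.
$$

Replace $D$ by the probability density $D^+/\mathbb ED^+$. This changes every law in Step 3 by at most $2\mathbb ED^-\le e^{-\ell}$.

*Step 5: Choice of $\nu$.* Let $\varphi$ be the standard normal density. If $G'$ is an independent copy of $G$, then $G'+\mathrm iG$ is rotation invariant, so its positive integer powers have mean zero. Since $Q_t$ is polynomial in $t$,

$$
\int\Phi(y)\varphi(y-m)\,dy=Q_{\kappa sm}\qquad\text{for every real }m .
$$

Take $m=r/(\kappa s)$ and define the symmetric function

$$
f(y)=\varphi(y)\big[1-w'\{e^{-m^2/2}\cosh(my)-1\}\big].
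$$

Then $\int f=1$, and $\int\Phi f$ equals (6.4) exactly. We show that $f$ can be truncated to a probability density.

We have $m\le28r\sqrt n/q\le C'\vartheta\sqrt{\log n}$ and $w'\le C'w\log n$. For suitable $c$ and $C$, the hypotheses therefore give

$$
m\le y_0/10,\qquad w'm^2(1+y_0^2)e^{my_0}\le1 .
$$

Also, $|e^{-m^2/2}\cosh(my)-1|\le m^2(1+y^2)e^{m|y|}$. It follows that $f\ge0$ on $[-y_0,y_0]$, and that $|f(y)|\le(1+y^2e^{y^2/10})\varphi(y)$ outside this interval. By (6.2), $\|\Phi(y)\|_1\le2e^{y^2/384}$. Consequently,

$$
\int_{|y|>y_0}\big(1+\|\Phi(y)\|_1\big)|f(y)|\,dy=O(e^{-y_0^2/4})\le e^{-\ell}.
$$

Let $\nu$ be the normalized restriction of $f$ to $[-y_0,y_0]$. The normalizing constant is within $e^{-\ell}$ of one, and $\|\int\Phi\,d\nu\|_1\le\mathbb E|D|\le2$. Thus (6.5) is within $3e^{-\ell}$ of (6.4). ∎

The last lemma removes the small remaining error. Its bound must not depend on the alphabet size, because each coordinate will be a whole row.

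**Lemma 3 (Exact marginals).** Let $Q=Q_1\otimes\cdots\otimes Q_N$ be a product law on a finite product space, with $N\ge3$. Suppose that every two-coordinate marginal of a law $\mu$ is within $\eta>0$ of that of $Q$ in total variation. Then $\mu$ is within $3N^3\sqrt\eta$ of a law with exactly the same two-coordinate marginals as $Q$.

*Proof.* Let $\mathcal C$ be the set of such laws. By the minimax theorem, the distance from $\mu$ to $\mathcal C$ is

$$
\max_{0\le f\le1}\Big(\mathbb E_\mu f-\max_{\mu'\in\mathcal C}\mathbb E_{\mu'}f\Big).
$$

By linear programming duality, the inner maximum is the minimum of $\mathbb E_QF$ over all $F\ge f$ that are sums of functions of two coordinates. It suffices to prove, for every such $F\ge0$, that

$$
\mathbb E_\mu\min(F,1)\le\mathbb E_QF+3N^3\sqrt\eta .
$$

We may assume that $\mathbb E_QF\le1$ and $3N^3\sqrt\eta<1$. Put $R=1/(N\sqrt\eta)$, so that $R\ge2N$.

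Let $F_i$ and $F_{ij}$ be the nonnegative functions obtained by integrating out the other coordinates under $Q$. Then

$$
F=\sum_{i<j}F_{ij}-(N-2)\sum_iF_i+\binom{N-1}2\mathbb E_QF .
$$

Define $\widetilde F$ by replacing each $F_{ij}$ in this formula with $\min(F_{ij},N^2R)$. Call coordinate $i$ *good* if $F_i\le R$. It is bad with probability at most $1/R$ under $Q$, and at most $1/R+\eta$ under $\mu$. When all coordinates are good,

$$
\min(F,1)\le\widetilde F\le F,
$$

because an active truncation gives $\widetilde F\ge N^2R-N(N-2)R\ge1$.

Replace each bad coordinate independently by a draw from $Q_i$ conditioned to be good. This maps $\mu$ and $Q$ to laws $\mu^*$ and $Q^*$ whose two-coordinate marginals are still within $\eta$. The law $Q^*$ is $Q$ conditioned on all coordinates being good. Comparing the bounded terms of $\widetilde F$ one at a time gives

$$
\mathbb E_{\mu^*}\widetilde F
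\le\mathbb E_{Q^*}F+\eta N^4R
\le\frac{\mathbb E_QF}{1-N/R}+\eta N^4R .
$$

Since $d_{\rm TV}(\mu,\mu^*)\le N/R+N\eta$, we obtain

$$
\mathbb E_\mu\min(F,1)\le\mathbb E_QF+\frac{3N}R+N\eta+\eta N^4R\le\mathbb E_QF+3N^3\sqrt\eta .\qquad∎
$$

#### 6.2.2 Proof of Theorem 2

Put $p=\gamma/4$ and $r=\epsilon^2$. Let $V_g$ be the set of vertices whose label has first coordinate $g$, and condition on these three sets. Outside an exponentially unlikely event, each has size at least $n/4$. Off-diagonal entries outside the blocks $V_g\times V_{g+1}$ are independent $\mathrm{Bernoulli}(p)$ variables, independent of those blocks.

Suppose that $i,j\in V_g$. Given their labels, their entries in the columns of $V_{g+1}$ have law $Q_t$, where

$$
t=r\sigma_i\sigma_j\mathbf 1\{e_i=e_j\}
$$

by orthogonality of the rows of $\mathbf H$. Averaging over the two labels gives

$$
Q_0+L^{-1}(\overline Q_r-Q_0).
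\tag{6.6}
$$

If $i$ and $j$ lie in different groups, we may assume that $i\in V_g$ and $j\in V_{g+1}$. The signs of the vertices in $V_{g+2}$ are uniform and independent of row $i$. Given row $i$, row $j$ therefore has independent $\mathrm{Bernoulli}(p)$ off-diagonal entries. These two rows already have the required law.

Define a second law $\mathbb S_n'$ with the same groups and the same entries outside the blocks. Fill the three blocks independently with matrices from Lemma 2, using the exponent $2b+7$ and

$$
w=\frac{\alpha}{(1-\alpha)L}.
$$

Condition (4.1) is then (6.3). If some group is smaller than $n/4$, fill the blocks arbitrarily.

In the mixture $\alpha\mathbb S_n+(1-\alpha)\mathbb S_n'$, the perturbation in (6.6) cancels. Every pair of rows is thus within $O(n^{-2b-7})$ of the Erdős–Rényi law. Lemma 3, with rows as coordinates, gives a law $\mathbb W_n$ with exactly the required pair marginals at distance $O(n^{-b-1/2})$ from the mixture. This proves (4.2). ∎

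### 6.3 Proof of Theorem 3 (Lower Bounds)

*The model.* Add a label $0$ with probability $1/2$, and give each label in (3.1) probability $1/(12L)$. Set all new entries of $\mathbf B$ equal to $1/4$. After subtracting $1/4$ from every entry, row $0$ vanishes. The other rows have squared norm $L\epsilon^2/8$ and are pairwise orthogonal or opposite. Hence $(d^*_{\mathbf B})^2=L\epsilon^2/8$ and $S=\gamma\epsilon^2/96$, as claimed.

Given $\mathbf Z$, let $V=\{i:Z_i=0\}$. Generate the entries outside $V\times V$ as in the independent model. If $|V|\ge n/3$, draw the block $V\times V$ independently from $\mathbb W_{|V|}$, with the same $\epsilon$, $L$, and $\alpha$. Theorem 2 applies because $\sqrt{\log|V|/|V|}\ge h$, so the corresponding value of $\vartheta$ does not increase. If $|V|<n/3$, use independent entries. This defines a pairwise model.

*A symmetric comparison law.* Give each vertex a uniform side $Y_i\in\{0,1\}$ and a uniform label $Z_i'$ from (3.1), all independently. Generate independent edges, using $\gamma$ times (3.1) within each side and probability $\gamma/4$ between sides. Call this law $\mathbb Q$. For $y\in\{0,1\}$, put $Z_i^y=Z_i'$ if $Y_i=y$, and $Z_i^y=0$ otherwise.

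The pairs $(\mathbf Z^0,\mathbf A)$ and $(\mathbf Z^1,\mathbf A)$ have the same law under $\mathbb Q$. This law differs from our pairwise model only in that the block $V\times V$ is drawn from $\mathbb S_{|V|}$. By (4.2), for every event $\mathcal E$,

$$
\mathbb P\{(\mathbf Z,\mathbf A)\in\mathcal E\}
\ge\alpha\,\mathbb Q\{(\mathbf Z^1,\mathbf A)\in\mathcal E\}-O(n^{-b}).
\tag{6.7}
$$

*No estimator fits both labelings.* Outside an exponentially unlikely event, each of the six sets $\{i:Y_i=y,\ g_i=g\}$ has at least $n/7$ vertices, and each cell $\{i:Y_i=y,\ Z_i'=z\}$ has at most $n/6$.

The probability matrices of $\mathbf Z^0$ and $\mathbf Z^1$ then differ by $\gamma\epsilon/4$ in at least $n^2/7$ entries. Any estimate has $\mathcal L_F\ge\gamma^2\epsilon^2/448$ for at least one of them.

Suppose that a label estimate has accuracy above $2/3$ for both labelings. Then some permutation $\varsigma$ satisfies $Z_i^1=\varsigma(Z_i^0)$ for more than $n/3$ vertices. Such vertices have $Z_i'=\varsigma(0)$ on side $1$ and $Z_i'=\varsigma^{-1}(0)$ on side $0$. They lie in at most two cells, which is a contradiction.

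By symmetry, each failure event for $\mathbf Z^1$ has $\mathbb Q$-probability at least $1/2-O(n^{-b})$. Now apply (6.7). Randomized estimators are covered by conditioning on their random seed. ∎

### 6.4 Proof of Corollary 1

For $\gamma\ge h$, the upper bounds follow from Theorem 1. For $\gamma<h$, the zero matrix has loss at most $\gamma^2$, and no model has $S\ge h$.

For the lower bounds, let $L$ be the largest power of two with $12L\le1/\rho$, so that $L>1/(24\rho)$. Apply Theorem 3 with the following choices, where $c$ and $C$ are the constants in (4.1).

- In case (a), take $b=1$, a fixed $\alpha\in(2\delta,1)$, and $\vartheta=\min\{c,\beta/(2C)\}$.
- In case (b), take $b=a+1$, $\alpha=4n^{-a}$, and $\vartheta=\min\{c,a/(2C)\}$.
- For the last assertion, take $b=1$, a fixed $\alpha\in(2\delta,1)$, and $\vartheta=c'(\log n)^{-3/2}$ with $c'$ small.

In each case, (4.1) holds for large $n$, and $\alpha/2-O(n^{-b})>\delta$. ∎

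### 6.5 Proof of Theorem 4 (Spectral Truncation)

*The model.* Put $\epsilon^2=(n\rho)^{-1/2}\log^{-2}n$ and $m=\lfloor\eta/\rho\rfloor$, where $\eta\in(0,1)$ is a small absolute constant. Take communities $V_0,\ldots,V_3$, with proportion $\rho$ for $V_0$ and $(1-\rho)/3$ for each of the others. Their sizes satisfy $n_0\asymp n\rho$ and $n_1,n_2,n_3\ge n/4$ with probability tending to one. We condition on such labels and use independent edges otherwise.

Let row $a$ of $\mathbf B$ be constant with value $\theta_a$, where $(\theta_0,\ldots,\theta_3)=(1/4,1/4,3/4,1/2)$, except that $B_{03}=(1+\epsilon)/4$. Then

$$
\mathbf P=\boldsymbol\theta\mathbf 1^\top+\mathbf R,
\qquad
\boldsymbol\theta=(\theta_{Z_i})_i,
\qquad
\mathbf R=\tfrac\epsilon4\mathbf 1_{V_0}\mathbf 1_{V_3}^\top .
$$

We conceal a matrix of rank $m$ in the block $V_1\times V_2$. Draw independent uniform $z_i\in\{\pm1\}^m$ for $i\in V_1$ and $(e_j,\sigma_j)\in[m]\times\{\pm1\}$ for $j\in V_2$. Put $F_{ij}=\epsilon\sigma_jz_{i,e_j}/4$ on this block and $F_{ij}=0$ elsewhere. Let $\mathbb Q$ generate independent edges with probabilities $\mathbf P+\mathbf F$.

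Under $\mathbb Q$, two rows of the block have law $\mathbb E\overline Q_{|t|}$, where $t=\epsilon^2\langle z_i,z_{i'}\rangle/m$. By Hoeffding's inequality, outside probability $2n^{-9}$,

$$
|t|/h\le\epsilon^2\sqrt{18n/m}=O(\log^{-2}n).
$$

For these values of $r=|t|$, Lemma 2 applies with $b=8$ and $w=\sqrt{\log n}$. Average the resulting laws over $|t|$, using an arbitrary law for the exceptional values. Mix this average, with weight $1/(1+w)$, into the law of the block. The pair marginals are now within $O(n^{-8})$ of $Q_0$.

Applying Lemma 3 to the block gives a pairwise model with probability matrix $\mathbf P$ at total variation distance $o(1)$ from $\mathbb Q$. It suffices to prove the bound under $\mathbb Q$.

*Singular values.* The following estimates hold with probability tending to one, with constants independent of $\eta$. On its block, $\mathbf F=(\epsilon/4)\boldsymbol\Xi\mathbf W^\top$, where $\boldsymbol\Xi$ has rows $z_i$ and $W_{je}=\sigma_j\mathbf 1\{e_j=e\}$. The matrix $\mathbf W^\top\mathbf W$ is diagonal, with entries at least $n_2/(2m)$ by Chernoff's bound. Moreover,

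$$
\mathbb E\|\boldsymbol\Xi^\top\boldsymbol\Xi-n_1\mathbf I\|_F^2\le m^2n_1=o(n_1^2).
$$

Writing $s_j$ for the $j$th singular value, we obtain $s_m(\mathbf F)\ge c\epsilon n/\sqrt m$.

Decompose $\mathbf A=\mathbf X+\mathbf Y$ with $\mathbf X=\boldsymbol\theta\mathbf 1^\top+\mathbf F$. An $n\times n$ matrix with independent centered entries bounded by one has operator norm $O(\sqrt n)$ with probability tending to one (Vershynin, 2018, Theorem 4.4.5). The missing diagonal has norm at most one, and $\epsilon^2n\rho\to\infty$. Hence

$$
\|\mathbf Y\|\le\|\mathbf R\|+O(\sqrt n)\le C\epsilon n\sqrt\rho .
$$

For $\eta$ small, Weyl's inequality gives

$$
s_{m-1}(\mathbf A)\ge s_m(\mathbf F)-\|\mathbf Y\|\ge c'\epsilon n/\sqrt m .
\tag{6.8}
$$

*Large ranks retain the concealed matrix.* Suppose that $k\ge m$. Since $\mathbf P$ has rank at most two and $m\to\infty$, the Eckart–Young theorem and (6.8) give

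$$
\|\widehat{\mathbf P}_k-\mathbf P\|_F^2\ge\sum_{j=3}^{m-1}s_j(\mathbf A)^2\ge c''\epsilon^2n^2 .
$$

Thus $\mathcal L_{\rm row}\ge\mathcal L_F\ge c''\epsilon^2$.

*Small ranks lose the small community.* Suppose that $k<m$, and put

$$
x=\frac{\mathbf 1_{V_0}}{n_0}-\frac{\mathbf 1_{V_3}}{2n_3},
\qquad
y=\frac{\mathbf 1_{V_3}}{n_3}-\frac{\mathbf 1_{V_1}}{n_1}.
$$

Then $x^\top\mathbf X=0$, $\mathbf Xy=0$, and $x^\top\mathbf Py=\epsilon/4$. Expanding in the singular vectors of $\mathbf A$ and applying Cauchy–Schwarz gives

$$
|x^\top\widehat{\mathbf P}_ky|
\le\frac{\|\mathbf A^\top x\|_2\|\mathbf Ay\|_2}{s_k(\mathbf A)}
\le\frac{\|\mathbf Y\|^2\|x\|_2\|y\|_2}{s_{m-1}(\mathbf A)}
\le C\epsilon\sqrt{\rho m}\le\frac\epsilon8
$$

for $\eta$ small. Since $\|x\|_1\le2$ and $\|y\|_2\le\sqrt{8/n}$,

$$
\frac\epsilon8\le|x^\top(\widehat{\mathbf P}_k-\mathbf P)y|\le2\sqrt{8\,\mathcal L_{\rm row}} .
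$$

In both cases $\mathcal L_{\rm row}\ge c\epsilon^2$, on one event that does not depend on $k$. ∎
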